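\documentclass{article}
\usepackage[a4paper,margin=1.0in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tG}{\widetilde{\mathcal{G}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wk}{\mathtt{Wk}}
\DeclareMathOperator{\Var}{Var}

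\title{An Optimal Multilevel Particle Method for the Estimation of Failure
Probabilities in a Limited Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective refinement and the Multilevel Interacting Particle System method
estimate a failure probability by approaching the limit surface one level at a
time. An accuracy $\eps$ therefore takes of the order of $\log(1/\eps)$
consecutive rounds of solver calls. We determine the optimal work when only $k$
rounds are allowed, up to constants independent of $k$ and $\eps$, and attain it
with a branching particle system. For a twice continuously differentiable
quantity of interest with a regular limit surface, two rounds already give the
work bound of the fully sequential methods. For a Lipschitz quantity of interest,
we prove that moving the particles is better than refining independent samples.
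With two rounds, the Monte Carlo rate is attainable exactly when the ratio of the
solver's cost rate to its convergence rate is below $\sqrt3$. For methods that
only refine independent samples, the threshold is the golden ratio.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Multilevel Monte Carlo (MLMC) sampling \cite{Giles,CGST} is a standard tool for
uncertainty quantification in Partial Differential Equations (PDEs) with random
parameters. It loses part of its efficiency when the target is a \emph{failure
probability} $\IP(\cG<0)$ of a Quantity of Interest (QoI) $\cG$, because the
integrand is then discontinuous. Suppose that evaluating $\cG$ to accuracy $h$
costs $h^{-\theta}$, with $\theta>1$, and write
\begin{align}
\label{eq:Psi}
\Psi(\eps,e):=\eps^{-2}\Big(\int_\eps^1t^{-e/2}\,\mathrm{d}t\Big)^2 .
\end{align}
For fixed $e$, this is of order $\eps^{-2}$ if $e<2$, of order
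$\eps^{-2}\log^2(1/\eps)$ if $e=2$, and of order $\eps^{-e}$ if $e>2$. MLMC
reaches a root mean square error $\eps$ with work $\Psi(\eps,\theta+1)$.

Better rates are obtained by reserving accurate solves for parameters near the
limit surface $\{\cG=0\}$. The selective refinement method of Elfverson, Hellman
and M{\aa}lqvist \cite{EHM} needs work $\Psi(\eps,\theta)$, and related adaptive
schemes handle random numerical errors \cite{GH,HST}. Recently, Aylwin and Pinto
\cite{AP} introduced the Multilevel Interacting Particle System (MLIPS) method,
which also clones samples and moves them within shrinking neighbourhoods of the
limit surface. Under a mixing assumption they recover the bound of \cite{EHM}, up
to logarithmic factors. Their bounds show no gain in work from the motion of the
particles.

These improvements come at a price. All solver calls of MLMC can be submitted at
once, whereas the methods above contain chains of order $\log(1/\eps)$ calls,
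each of which must wait for the previous one. This matters when every batch of
calls carries an overhead, such as a queue or a synchronisation of the particles.
In this article we ask \emph{how much of this sequential structure is needed, and
whether moving the particles can replace some of it}.

We show that the optimal worst-case work with $k$ rounds of calls is of order
$\Psi(\eps,e_k)$, uniformly in $k$, with the following exponents.
\begin{itemize}
\item If $\cG$ has smoothness $\beta\ge1$ in some of the parameters and its limit
surface is regular, then
\[
e_k=\max\Big\{\theta,\ \Big(\sum_{j=1}^k(\theta+1/\beta)^{-j}\Big)^{-1}\Big\}.
\]
For $\beta\ge2$ this gives $e_2=\theta$, so two rounds are as good as any number
of rounds.
\item For Lipschitz QoIs ($\beta=1$) the exponent is
$\theta+1/\sum_{j<k}(\theta+1)^j$, where the sum starts at $j=0$. On the same
class, the best exponent of methods that only refine independent samples is
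$\theta+1/\sum_{j<k}\theta^j$, which is strictly larger for every $k\ge2$.
\item Without regularity in the parameters, the optimal exponent over all methods
is $\theta+1/\sum_{j<k}\theta^j$. The bound of \cite{EHM} is still reached, in a
bounded number of rounds if $\theta<2$ and in $O(\log\log(1/\eps))$ rounds
otherwise.
\end{itemize}
No mixing assumption is used. The lower bounds allow randomisation and an
adaptive choice of points, levels and batch sizes.

We know of no earlier trade-off between rounds and work for this problem, but
several ingredients have precedents. Our tolerances follow the doubly exponential
grids used for batched bandits \cite{PRCS,GHRZ}, where $\log\log$ many rounds also
appear. Exponents of the same algebraic form govern local search and fixed point
computation in rounds \cite{BL}, and parallel root finding with exact evaluations
goes back at least to \cite{GM}. From \cite{AP} we take the idea of sampling each
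multilevel contribution with particles confined to a band around the limit
surface. Screening samples with a surrogate is due to \cite{LX}, local
approximation on refined cells is used for level sets in \cite{CHP}, and
regularity in a selected coordinate is exploited in \cite{BBT}. Our estimator is
also related to the random exploration of trees in \cite{Knuth}. For noisy inner
sampling, the preprints \cite{Curv,Link} compare adaptive and preassigned designs,
and \cite{Link} obtains lower bounds by perturbing several scales at once, as we
do. Our main new tool is a potential inequality (Lemma~\ref{lem:info}) that
limits what $k$ rounds can learn at all scales together and loses no factor
depending on $k$.

\subsection{Paper Layout}
Section~\ref{sec:context} specifies the models and the admissible estimators.
Section~\ref{sec:method} constructs the particle method and bounds its error and
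work. Section~\ref{sec:lower} proves the matching lower bounds.
Section~\ref{sec:rounds} combines the two and counts the rounds that are needed,
and Section~\ref{sec:concl} concludes. The sample sizes are chosen in
Appendix~\ref{apdx}.

\subsection{Notation}
We write $\IN_0:=\IN\cup\{0\}$ and $\{a:b\}:=\{a,\dots,b\}$. For a measure $\mu$
and a Markov kernel $M$ we put $\mu(f):=\int f\,\mathrm{d}\mu$ and
$Mf(y):=\int f(y')M(y,\mathrm{d}y')$. Lebesgue measure is denoted by $|\cdot|$
and cardinality by $\#$. Lipschitz and H\"older constants refer to the maximum
norm. Constants, including those hidden in $\lesssim$, $\gtrsim$ and $\asymp$,
may depend on the parameters $\alpha,q,r,D,\beta$ introduced below, and on $d$ if
$\beta>1$. They never depend on the model, the level, the accuracy $\eps$, the
number of rounds $k$ or the dimension $s$. Throughout, $0<\eps\le1/180$.

\section{General Context}
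\label{sec:context}

\subsection{Problem Setting and Numerical Approximation}
Let $\mu$ be the uniform distribution on $\cP:=[-1,1]^s$. Fix $\alpha\in(0,1)$,
rates $r>q>0$ and a constant $D\ge20$, and put
\[
h_\ell:=\alpha^{q\ell},\qquad \theta:=r/q>1,\qquad
\cW_\ell:=\alpha^{-r\ell}=h_\ell^{-\theta}.
\]
We leave out $r\le q$, where MLMC already has the Monte Carlo rate up to
logarithms. A \emph{model} consists of a Borel function $\cG:\cP\to\IR$ and Borel
approximations $\{\cG_\ell\}_{\ell\in\IN_0}$. One evaluation of $\cG_\ell$ costs
$\cW_\ell$, and the goal is to compute $\mu(\cG<0)$. After rescaling $\cG$, the
approximation and small-ball hypotheses of \cite{AP} read as follows.

\begin{assumption}
\label{as:basic}
For all $y\in\cP$, $\ell\in\IN_0$ and $t>0$, we have
$|\cG(y)-\cG_\ell(y)|\le h_\ell$ and $\mu(|\cG|\le t)\le Dt$.
\end{assumption}

We denote by $\fF_0$ the class of models satisfying Assumption~\ref{as:basic}.

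\subsection{Regularity of the Limit Surface}
Moving a particle is useful only if nearby parameters have related outputs. Fix
$d\in\{1:s\}$ and write $y=(x,z)$, where $x\in[-1,1]^d$ collects the coordinates
in which particles will move. A \emph{dyadic cube} is an element of the regular
partition of $[-1,1]^d$ into cubes of side $2^{-i}$, for some $i\in\IN_0$. Let
$\beta\ge1$ and $n:=\lceil\beta\rceil-1$.

\begin{assumption}
\label{as:reg}
For every $z$, the following hold.
\begin{enumerate}
\item[(i)] The function $\cG(\cdot,z)$ is $D$-Lipschitz and of class $C^n$, and
its derivatives of order $n$ are $(\beta-n)$-H\"older with constant $D$.
\item[(ii)] For every dyadic cube $Q$ of side $\delta$ and every $t>0$,
\[
|\{x\in Q:\ |\cG(x,z)|\le t\}|\le D\,t\,\delta^{-1}|Q| .
\]
\end{enumerate}
\end{assumption}

We denote by $\fF_\beta$ the class of models satisfying both assumptions. No
regularity is required in $z$, nor of the approximations $\cG_\ell$. Condition
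(ii) is a local form of the small-ball hypothesis, and it holds in the usual
situations.

\begin{proposition}
\label{prop:reg}
Condition (ii) holds with any $D\ge2/c$ if $\cG$ is monotone in one coordinate of
$x$, with difference quotients of modulus at least $c>0$. It holds for some $D$
if $\cG\in C^1(\cP)$ and $\nabla_x\cG$ does not vanish on $\{\cG=0\}$.
\end{proposition}
\begin{proof}
In the first case, each line in the given direction meets $\{|\cG|\le t\}$ in a
set of length at most $2t/c$, and Fubini's theorem applies.

In the second case, compactness and uniform continuity give $c,t_0>0$ and a
dyadic side $\delta_*$ with the following property. If $Q$ has side at most
$\delta_*$ and $Q\times\{z\}$ meets $\{|\cG|\le t_0\}$, then one of the
derivatives $\partial_{x_i}\cG$ has modulus at least $c$ on all of
$Q\times\{z\}$. The first argument thus covers $t\le t_0$ and
$\delta\le\delta_*$. Larger cubes are unions of cubes of side $\delta_*$, and the
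case $t>t_0$ is trivial once $D\ge1/t_0$. Hence any
$D\ge\max\{2/(c\delta_*),1/t_0\}$ suffices.
\end{proof}

\subsection{Estimators with a Limited Number of Rounds}

\begin{definition}
A \emph{$k$-round estimator} submits, in each of at most $k$ rounds, a finite
list of pairs $(y,\ell)$ and receives the values $\cG_\ell(y)$. Each list, and
the final output, is a measurable function of the estimator's random numbers and
of the values received in completed rounds. Its work is the sum of $\cW_\ell$
over all submitted pairs.

For a class $\fF$, consider the $k$-round estimators whose root mean square error
is at most $\eps$ on every model in $\fF$. We write $\Wk_k(\eps,\fF)$ for the
infimum, over these estimators, of the supremum over $\fF$ of the expected work.
\end{definition}

\begin{definition}
A \emph{refinement estimator} calls the solver only at points of an independent
sequence $y^{(1)},y^{(2)},\dots$ with law $\mu$. Its decisions and its output use
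only the indices of these points, the returned values and independent random
numbers. The corresponding infimum is denoted $\Wk^{\rm ref}_k(\eps,\fF)$.
\end{definition}

MLMC is a refinement estimator with one round. With finest level
$L\asymp\log(1/\eps)$, selective refinement is a refinement estimator with up to
$L+1$ rounds. The MLIPS method also passes through all $L+1$ levels in turn, but
it is not a refinement estimator, since it creates new points from old ones.

To treat $\beta=0$ and $\beta\ge1$ together, we set
\[
(\lambda,\iota):=\begin{cases}(\theta,\,1)&\text{if }\beta=0,\\
(\theta+1/\beta,\,0)&\text{if }\beta\ge1,\end{cases}
\]
and, for $k\in\IN$,
\begin{align}
\label{eq:exp}
\sigma_k:=\Big(\sum_{j=1}^k\lambda^{-j}\Big)^{-1}
=\frac{\lambda-1}{1-\lambda^{-k}}
=\lambda-1+\frac{\lambda-1}{\lambda^k-1},
\qquad
e_{k,\beta}:=\max\{\theta,\ \iota+\sigma_k\}.
\end{align}
These are the exponents of the introduction, and they lie in $[\theta,\theta+1]$.
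We shall use one elementary comparison. Let $b\in(0,1)$ be fixed and let
$K\in\IN$ satisfy $b^K\asymp\eps$. Comparing each term with the integral over
$[b^m,b^{m-1}]$ gives, uniformly in $e\in[\theta,\theta+1]$,
\begin{align}
\label{eq:sum}
\eps^{-2}\Big(\sum_{m=1}^Kb^{m(1-e/2)}\Big)^2\asymp\Psi(\eps,e).
\end{align}
The same holds if the sum starts at $m=0$.

\section{Multilevel Particle System in $k$ Rounds}
\label{sec:method}

We estimate each multilevel contribution with its own particle system, which
skips most of the intermediate levels. All these systems run side by side, so
they share the same $k$ rounds.

\subsection{Local Approximation of Multilevel Contributions}
Let $\beta\ge1$, and let $\delta_\ell$ be the largest dyadic side not exceeding
$h_\ell^{1/\beta}$. The \emph{level-$\ell$ cell} of $y=(x,z)$ is $Q\times\{z\}$,
where $Q\ni x$ is the dyadic cube of side $\delta_\ell$. Let $M_\ell(y,\cdot)$ be
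the uniform distribution on this cell. Fix $\binom{n+d}{d}$ nodes in a reference
cube that are unisolvent for polynomials of total degree $n$. On each cell, let
$\tG_\ell$ be the polynomial that interpolates $\cG_\ell(\cdot,z)$ at the
rescaled nodes.

For $\beta=0$, the cell of $y$ is $\{y\}$, the kernel $M_\ell$ is the identity,
and $\tG_\ell:=\cG_\ell$.

In both cases, a bounded number of simultaneous calls to $\cG_\ell$ determines
$\tG_\ell$ on a whole cell. The measure $\mu$ is invariant under $M_\ell$. Since
the cells are nested, $M_\ell M_{\ell'}=M_\ell$ for $\ell\le\ell'$.

\begin{lemma}
\label{lem:sur}
There is a constant $C_1\ge1$ such that $|\cG-\tG_\ell|\le C_1h_\ell$ on $\cP$
for every model in $\fF_\beta$. Consequently,
$|\mu(\cG<0)-\mu(\tG_\ell<0)|\le C_1Dh_\ell$.
\end{lemma}
\begin{proof}
The first claim needs proof only for $\beta\ge1$. On a cell, let $T$ be the
Taylor polynomial of degree $n$ of $\cG(\cdot,z)$ at the centre, so that
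$|\cG-T|\lesssim\delta_\ell^\beta\le h_\ell$. The interpolation operator $\Pi$
reproduces $T$, and its norm for the supremum norm does not depend on the cell.
The claim follows from $\tG_\ell-\cG=\Pi(\cG_\ell-T)+(T-\cG)$. Finally, the two
failure events can differ only where $|\cG|\le C_1h_\ell$.
\end{proof}

Put $f_0:=\one_{\{\tG_0<0\}}$ and
$f_\ell:=\one_{\{\tG_\ell<0\}}-\one_{\{\tG_{\ell-1}<0\}}$ for $\ell\ge1$. Then
$\mu(\tG_L<0)=\sum_{\ell=0}^L\mu(f_\ell)$, and
\begin{align}
\label{eq:supp}
|f_\ell|\le\one_{\{|\cG|\le C_1\alpha^{-q}h_\ell\}}\qquad\text{for }\ell\ge1.
\end{align}

\subsection{Branching Particle System}
Fix $k\in\IN$ and $\ell\ge1$, and write $h:=h_\ell$. Let $A:=4^\beta$ if
$\beta\ge1$ and $A:=4^{\theta/(\theta-1)}$ if $\beta=0$, so that $A\ge4$ and
$A^{\lambda-1}\ge4$. The solver tolerance for round $j$ is
\[
g_j:=A^{k-j}\,h^{(1-\lambda^{-j})/(1-\lambda^{-k})},\qquad j\in\{0:k\}.
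\]
This sequence decreases from $g_0>1$ to $g_k=h$. By \eqref{eq:exp}, for
$j\in\{1:k\}$,
\begin{align}
\label{eq:g}
g_j\ge A^{k-j}h,\qquad
g_{j-1}g_j^{-\lambda}=A^{1-(\lambda-1)(k-j)}h^{-\sigma_k}
\le A\,4^{-(k-j)}h^{-\sigma_k}.
\end{align}
The powers of $h$ balance the work among the rounds, and the powers of $A$ make
it summable independently of $k$.

Let $j_0\ge1$ be the first index with $g_{j_0}\le1$; earlier rounds are not used.
For $j\in\{j_0:k\}$, let $\ell_j$ be the smallest level with $h_{\ell_j}\le g_j$.
These levels are non-decreasing, $\ell_k=\ell$, and $h_{\ell_j}\ge\alpha^qg_j$.
For $j\in\{j_0:k+1\}$ we define
\[
\rho_j:=\begin{cases}g_j^{1/\beta}&\text{if }\beta\ge1\text{ and }j\le k,\\
h&\text{otherwise},\end{cases}
\qquad\qquad N_j:=\frac{2^{k-j}}{\rho_j}.
\]
With $C_2:=C_1\alpha^{-q}+D$, the particles are selected by the bands
\[
\cA_j:=\{y\in\cP:\ |\tG_{\ell_j}(y)|\le C_1g_j+C_2\rho_{j+1}\},
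\qquad j\in\{j_0:k\}.
\]
Lemma~\ref{lem:sur} shows that
\begin{align}
\label{eq:band}
\{|\cG|\le C_2\rho_{j+1}\}\subseteq\cA_j\subseteq
\{|\cG|\le2C_1g_j+C_2\rho_{j+1}\}.
\end{align}

Algorithm~\ref{alg} defines the estimator $Y_\ell$ of $\mu(f_\ell)$. Particles
are counted with multiplicity. An offspring lies in the cell of its parent, so
neither the selection nor the final evaluation of $f_\ell$ needs a new solver
call. The algorithm therefore uses at most $k$ rounds.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Let $S_{j_0}$ consist of a Poisson number, with mean $N_{j_0}$, of
independent samples from $\mu$.
\FOR{$j\in\{j_0:k\}$}
\STATE In one round of calls, compute $\tG_{\ell_j}$ on the level-$\ell_j$ cell
of every $y\in S_j$. If $j=k$, compute $\tG_{\ell-1}$ on these cells in the same
round.
\STATE Independently for each $y\in S_j$, draw a Poisson number, with mean
$N_{j+1}/N_j$, of independent offspring from $M_{\ell_j}(y,\cdot)$.
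\STATE Let $S_{j+1}$ consist of the offspring that lie in $\cA_j$.
\ENDFOR
\RETURN $Y_\ell:=N_{k+1}^{-1}\sum_{y\in S_{k+1}}f_\ell(y)$.
\end{algorithmic}
\caption{Estimation of the contribution of level $\ell\ge1$ in $k$ rounds.}
\label{alg}
\end{algorithm}

\subsection{Computation and Error Analysis}
Set $F_{k+1}:=f_\ell$ and $F_j:=M_{\ell_j}f_\ell$ for $j\in\{j_0:k\}$. Since the
cells are nested, $F_j=M_{\ell_j}F_{j+1}$.

\begin{lemma}
\label{lem:F}
For every model in $\fF_\beta$ and $j\in\{j_0:k+1\}$, the function $F_j$ vanishes
outside $\{|\cG|\le C_2\rho_j\}$, and $\mu(F_j^2)\lesssim h^2/\rho_j$.
\end{lemma}
\begin{proof}
If $\beta=0$ or $j=k+1$, then $F_j=f_\ell$ and $\rho_j=h$. Both claims follow
from \eqref{eq:supp} and Assumption~\ref{as:basic}.

Otherwise, $h\le\rho_j$ and
$\frac12\alpha^{q/\beta}\rho_j\le\delta_{\ell_j}\le\rho_j$. If $F_j(y)\ne0$, then
$f_\ell$ is non-zero somewhere in the cell of $y$. By \eqref{eq:supp} and the
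Lipschitz condition,
$|\cG(y)|\le C_1\alpha^{-q}h+D\delta_{\ell_j}\le C_2\rho_j$.
Next, \eqref{eq:supp} and Assumption~\ref{as:reg}(ii) give
$\sup|F_j|\lesssim h/\rho_j$, while invariance gives
$\mu(|F_j|)\le\mu(|f_\ell|)\lesssim h$. The product of these two bounds is the
second claim.
\end{proof}

\begin{proposition}
\label{prop:level}
For every model in $\fF_\beta$, we have $\IE(Y_\ell)=\mu(f_\ell)$ and
$\Var(Y_\ell)\lesssim h_\ell^2$. The expected work of Algorithm~\ref{alg} is
$\lesssim h_\ell^{-e_{k,\beta}}$.
\end{proposition}
\begin{proof}
Given the generations up to $S_j$, the offspring form a Poisson point process
with intensity $(N_{j+1}/N_j)\sum_{y\in S_j}M_{\ell_j}(y,\cdot)$. The measure
$\mu$ is invariant and selection only removes points. By induction,
\begin{align}
\label{eq:mean}
\IE\Big(\sum_{y\in S_j}v(y)\Big)\le N_j\,\mu(v)\qquad\text{for all measurable }v\ge0.
\end{align}

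Let $T_j:=N_j^{-1}\sum_{y\in S_j}F_j(y)$, so that $T_{k+1}=Y_\ell$. The variable
$T_{j_0}$ has mean $\mu(f_\ell)$ and variance $\mu(F_{j_0}^2)/N_{j_0}$. By
Lemma~\ref{lem:F} and \eqref{eq:band}, $F_{j+1}$ vanishes at every discarded
offspring. Hence $T_{j+1}$ has conditional mean $T_j$ and conditional variance
\[
\frac1{N_jN_{j+1}}\sum_{y\in S_j}M_{\ell_j}(F_{j+1}^2)(y).
\]
Thus $\{T_j\}$ is a martingale, as in the standard analysis of unnormalised
particle approximations \cite{DM}, and $Y_\ell$ is unbiased. By \eqref{eq:mean}
and Lemma~\ref{lem:F},
\[
\Var(Y_\ell)\le\sum_{j=j_0}^{k+1}\frac{\mu(F_j^2)}{N_j}
\lesssim h^2\sum_{j=j_0}^{k+1}2^{-(k-j)}\lesssim h^2 .
\]

For $j>j_0$ we have $S_j\subseteq\cA_{j-1}$. Then \eqref{eq:band},
\eqref{eq:mean} and Assumption~\ref{as:basic} give
$\IE(\#S_j)\lesssim N_j(\rho_j+g_{j-1})$. This also holds for $j=j_0$, because
$g_{j_0-1}>1$. Each particle of $S_j$ costs $\lesssim g_j^{-\theta}$, and
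$g_j^{-\theta}/\rho_j=h^{-\iota}g_j^{-\lambda}$ both for $\beta=0$ and for
$\beta\ge1$. By \eqref{eq:g}, the expected work is bounded by a constant times
\[
\sum_{j=j_0}^k2^{k-j}\big(g_j^{-\theta}+h^{-\iota}g_{j-1}g_j^{-\lambda}\big)
\lesssim\big(h^{-\theta}+h^{-\iota-\sigma_k}\big)\sum_{j=j_0}^k2^{-(k-j)}
\lesssim h^{-e_{k,\beta}}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:upper}
Let $\beta=0$ or $\beta\ge1$. For every $k\in\IN$ there is a $k$-round estimator
with root mean square error at most $\eps$ and expected work
$\lesssim\Psi(\eps,e_{k,\beta})$ on every model in $\fF_\beta$. For $\beta=0$ it
is a refinement estimator.
\end{theorem}
\begin{proof}
Let $Y_0:=f_0(y)$ with $y\sim\mu$. This takes one round and satisfies the
conclusions of Proposition~\ref{prop:level}. We use the estimator
\begin{align}
\label{eq:est}
\sum_{\ell=0}^L\frac1{R_\ell}\sum_{i=1}^{R_\ell}Y_\ell^{(i)},
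\end{align}
where all copies $Y_\ell^{(i)}$ are independent and run simultaneously. For
$\beta=0$ the particles never move and their positions are never inspected. The
choice of $L$ and $R_\ell$ that gives the stated bounds is carried out in
Appendix~\ref{apdx}.
\end{proof}

\begin{remark}
Charging a unit cost for every generated point would not change the bound. For
$\beta\ge1$, the expected number of points drawn in Algorithm~\ref{alg} is at
most $\sum_jN_j$, which is $\lesssim h^{-1}$ by \eqref{eq:g}. For $\beta=0$, it
is at most a constant times the expected number of solver calls.
\end{remark}

\section{Lower Bounds on the Computational Work}
\label{sec:lower}

We build models from sequences of random digits. The $m$-th digit affects the
failure probability at scale $3^{-m}$, and a call can read it only if the call is
accurate enough and close enough to the limit surface.

\subsection{Models Defined by Random Digits}
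\label{ssec:digits}
For $\xi\in\{-1,0,1\}^\IN$, put $c_m:=2\sum_{p=1}^m\xi_p3^{-p}$ and
$c_\infty:=\lim c_m\in[-1,1]$. Let $m(\ell)$ be the smallest $m\in\IN_0$ with
$3^{-m}\le h_\ell$. Then
\begin{align}
\label{eq:price}
1\le m\le m(\ell)\quad\Longrightarrow\quad\cW_\ell\ge3^{\theta(m-1)}.
\end{align}

\begin{lemma}
\label{lem:psi}
Let $\beta\ge1$. There is $\Lambda=\Lambda(\beta)>1$ such that, for every $\xi$,
the intervals
\[
J_m:=(c_m-w_m,\,c_m+w_m),\qquad w_m:=\Lambda3^{-m/\beta},\qquad m\in\IN_0,
\]
are nested, and there are functions $\{\phi_m\}_{m\in\IN}$ on $\IR$ with the
following properties.
\begin{enumerate}
\item[(a)] The function $\phi_m$ depends only on $\xi_1,\dots,\xi_m$, vanishes
outside $J_{m-1}$, and satisfies $|\phi_m|\le2\cdot3^{-m}$.
\item[(b)] The function $\psi_\xi(t):=t-\sum_{m\ge1}\phi_m(t)$ vanishes at
$c_\infty$, and its difference quotients lie in $[\frac12,\frac32]$.
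\item[(c)] If $\beta>1$, then $\psi_\xi\in C^n$ and $\psi_\xi^{(n)}$ is
$(\beta-n)$-H\"older with constant $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\kappa\in(3^{-1/\beta},1)$ and a smooth $\phi:\IR\to[0,1]$ that equals $1$
on $[-\kappa,\kappa]$ and $0$ outside $(-1,1)$. The functions
\[
\phi_m(t):=2\xi_m3^{-m}\,\phi\big((t-c_{m-1})/w_{m-1}\big)
\]
satisfy (a). If $\Lambda(\kappa-3^{-1/\beta})\ge1$, then
$2\cdot3^{-m}+w_m\le\kappa w_{m-1}$. Hence $J_m\subset J_{m-1}$, and
$\phi_m=2\xi_m3^{-m}$ on $J_m$. Since $c_\infty$ lies in every $J_m$, we get
$\psi_\xi(c_\infty)=0$.

The derivatives of $\phi_m$ of positive order vanish outside
$J_{m-1}\setminus J_m$, and these sets are pairwise disjoint. Moreover,
$|\phi_m'|\le\sup|\phi'|/\Lambda\le\frac12$ for large $\Lambda$. The partial sums
therefore have slopes in $[\frac12,\frac32]$, and (b) follows in the limit.

Let $\beta>1$. For $p\le n<\beta$ we have
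$\sup|\phi_m^{(p)}|\lesssim3^{-m(1-p/\beta)}$, so the series converges in $C^n$.
Let $H$ be the $(\beta-n)$-H\"older constant of $\phi^{(n)}$. That of
$\phi_m^{(n)}$ is at most $2\cdot3^{-m}w_{m-1}^{-\beta}H\le\Lambda^{-\beta}H$. At
each point at most one of the $\phi_m^{(n)}$ is non-zero, so their sum has
H\"older constant at most $2\Lambda^{-\beta}H$. This gives (c) for large
$\Lambda$.
\end{proof}

For $\beta\ge1$, the level-$\ell$ approximation of $\psi_\xi$ is
$\psi_{\xi,\ell}(t):=t-\sum_{m\le m(\ell)}\phi_m(t)$.

For $\beta=0$ we use a number in place of a function. Let $Z$ be the index of the
first non-zero digit, which is almost surely finite under the laws used below.
Let $U$ be uniform on $(1,3]$ and independent of $\xi$. We put
\[
V:=-\xi_Z3^{-Z}U,\qquad
V_\ell:=V\,\one_{\{Z\le m(\ell)\}}=V\,\one_{\{|V|>3^{-m(\ell)}\}}.
\]
In both cases the error of the approximation is at most
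$3^{-m(\ell)}\le h_\ell$.

\subsection{Information Gained in $k$ Rounds}
Let $\xi^1,\xi^2,\dots$ be digit sequences. A \emph{query} $(i,t,\ell)$ costs
$\cW_\ell$. It reads the digit $\xi^i_m$ exactly when $m\le m(\ell)$ and
\begin{align}
\label{eq:read}
t\in J_{m-1}(\xi^i)\quad(\text{if }\beta\ge1),\qquad\qquad
\xi^i_1=\dots=\xi^i_{m-1}=0\quad(\text{if }\beta=0).
\end{align}
The digits read form an initial segment of $\xi^i$. They determine
$\psi_{\xi^i,\ell}(t)$ if $\beta\ge1$ and, together with $U^i$, they determine
$V^i_\ell$ if $\beta=0$. A \emph{$k$-round strategy} submits $k$ finite lists of
queries, each chosen from its random numbers and the digits read in earlier
rounds. We count the variables $U^i$ among its random numbers.

Under $\IP_0$, let all digits be independent and uniform. Condition
\eqref{eq:read} involves only earlier digits. The digits can thus be exposed one
at a time, with each decision to expose a digit based on what is already known.
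In particular, given the history, the unread digits remain independent and
uniform.

\begin{lemma}
\label{lem:info}
Consider a $k$-round strategy whose total cost never exceeds $W$, and let $a_i$
be the number of digits of $\xi^i$ that it reads. Then
\[
\IE_0\Big(\sum_{i:\,a_i\ge1}3^{e_{k,\beta}a_i}\Big)\lesssim W.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:price}, $\sum_{i:\,a_i\ge1}3^{\theta a_i}\le3^\theta W$. It
therefore suffices to treat the exponent $\iota+\sigma_k$. Put
\[
p_j:=\iota+\sigma_j,\qquad\Phi_j(a):=3^{p_ja}\one_{\{a\ge1\}}\quad(j\ge1),
\qquad\Phi_0:=0.
\]
Fix a sequence and a round $j$, and condition on the random numbers and on the
history before that round. Let $a$ and $a'$ be the numbers of digits of this
sequence known before and after the round, and let $\omega$ be the cost spent on
it during the round. We claim that
\begin{align}
\label{eq:pot}
\IE_0\big(\Phi_j(a')\big)\le\Phi_{j-1}(a)+C\omega,
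\end{align}
with $C$ independent of $j$. Taking expectations and summing over sequences and
rounds then proves the lemma.

\emph{Step 1: the chance of reading a new digit.} Let $m>a$. If $\beta\ge1$, then
$c_{m-1}$ is uniform on $3^{m-1-a}$ points with spacing $2\cdot3^{-(m-1)}$. At
most $w_{m-1}3^{m-1}+1$ of them lie within $w_{m-1}$ of a given $t$. So
\eqref{eq:read} has probability $\lesssim3^{a-m/\beta}$ for each query. If
$\beta=0$, then \eqref{eq:read} is the same event for all queries, and its
probability is $3^{a+1-m}$. By \eqref{eq:price}, at most
$\omega3^{-\theta(m-1)}$ of the queries have $m(\ell)\ge m$. In both cases we
obtain
\begin{align}
\label{eq:tail}
\IP_0(a'\ge m)\lesssim3^{\iota(a-m)}
\min\big\{1,\ \omega\,3^{(1-\iota)a-\lambda m}\big\}.
\end{align}

\emph{Step 2: the first round.} Here $a=0$ and $p_1=\iota+\lambda$. By Step 1, a
single query satisfies \eqref{eq:read} with probability
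$\lesssim3^{-(p_1-\theta)m}$. Summing over the queries and using
\eqref{eq:price},
\[
\IE_0\big(\Phi_1(a')\big)\lesssim\sum_{\text{queries}}\
\sum_{m=1}^{m(\ell)}3^{\theta m}\lesssim\omega .
\]

\emph{Step 3: later rounds.} Let $j\ge2$. We have
$\IE_0(\Phi_j(a'))\le\Phi_j(a)+X$, where, by \eqref{eq:tail},
\[
X:=\sum_{m>a}3^{p_jm}\,\IP_0(a'\ge m)
\lesssim3^{\iota a}\sum_{m>a}3^{\sigma_jm}
\min\big\{1,\ \omega\,3^{(1-\iota)a-\lambda m}\big\}.
\]
Since $0<\lambda-1<\sigma_j\le\sigma_2<\lambda$, the geometric sums below have
constants independent of $j$. Put $\tau:=\sigma_j/\lambda$ and
$u_j:=\sigma_j-\lambda+1=(\lambda-1)/(\lambda^j-1)$. The recursion
$\lambda/\sigma_j=1+1/\sigma_{j-1}$ gives $\tau=(1-\tau)\sigma_{j-1}$, and hence
$\iota+(1-\iota)\tau=(1-\tau)p_{j-1}$. Splitting the sum where the two entries of
the minimum cross yields
\begin{align}
\label{eq:X1}
X\lesssim3^{\iota a}\big(\omega\,3^{(1-\iota)a}\big)^\tau
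=\omega^\tau\big(3^{p_{j-1}a}\big)^{1-\tau}.
\end{align}
Using only the second entry of the minimum yields
\begin{align}
\label{eq:X2}
X\lesssim\omega\,3^{u_ja}.
\end{align}

Suppose first that $3^{(p_{j-1}-p_j)a}\ge2$. Then $a\ge1$ and
$\Phi_j(a)\le\frac12\Phi_{j-1}(a)$. As $\tau\ge1-1/\lambda$, Young's inequality
turns \eqref{eq:X1} into $X\le\frac12\Phi_{j-1}(a)+C\omega$, with $C$ independent
of $j$. This proves \eqref{eq:pot}.

Suppose now that $3^{(p_{j-1}-p_j)a}<2$. Since $u_{j-1}\ge\lambda u_j$, we have
$p_{j-1}-p_j\ge(\lambda-1)u_j$, and so $3^{u_ja}\le2^{1/(\lambda-1)}$. Then
\eqref{eq:X2} gives $X\lesssim\omega$. As $\Phi_j(a)\le\Phi_{j-1}(a)$,
inequality \eqref{eq:pot} holds again.
\end{proof}

\subsection{Application to the Estimation of $\mu(\cG<0)$}

\begin{theorem}
\label{thm:lower}
For every $k\in\IN$, the following bounds hold.
\begin{enumerate}
\item[(a)] $\Wk_k(\eps,\fF_\beta)\gtrsim\Psi(\eps,e_{k,\beta})$ if $\beta\ge1$
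and $d<s$.
\item[(b)] $\Wk_k(\eps,\fF_0)\gtrsim\Psi(\eps,e_{k,0})$.
\item[(c)] $\Wk_k^{\rm ref}(\eps,\fF_1)\gtrsim\Psi(\eps,e_{k,0})$.
\item[(d)] $\Wk_k(\eps,\fF_\beta)\gtrsim\eps^{-e_{k,\beta}}$ if $\beta\ge1$ and
$d=s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $e$ be the exponent in the bound to be proved. Take an estimator with error
at most $\eps$ and expected work at most $W$ on the class in question. Stop it,
with output $0$, before any round that would bring its work above $20W$. By the
inequalities of Markov and Chebyshev, on each model of the class the stopped
estimator has error below $5\eps$ with probability at least $0.91$.

\emph{Two laws for the digits.} Put $K:=\lfloor\log_3(1/(60\eps))\rfloor\ge1$ and
\[
\Sigma:=\sum_{m=1}^K3^{(e/2-1)m},\qquad\eta:=\frac{30\eps}{\Sigma},\qquad
\gamma_m:=\eta\,3^{em/2}\one_{\{m\le K\}}.
\]
Then $\sum_m\gamma_m3^{-m}=30\eps$ and $\gamma_m\le30\eps3^K\le\frac12$. Under
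$\IP_1$, let the digits be independent with
$\IP_1(\xi^i_m=v)=(1+\gamma_mv)/3$ for $v\in\{-1,0,1\}$. For (a) and (b), cut
$\cP$ along the last coordinate into $I:=\lceil\eps^{-2}\rceil$ slabs of equal
measure.

\emph{The model for (a).} On slab $i$, set $\cG(y):=\psi_{\xi^i}(y_1)$ and
$\cG_\ell(y):=\psi_{\xi^i,\ell}(y_1)$. This model belongs to $\fF_\beta$ by
Lemma~\ref{lem:psi} and Proposition~\ref{prop:reg}. Its failure probability is
the average of the $I$ variables $(1+c^i_\infty)/2$. Their mean is $\frac12$
under $\IP_0$ and $\frac12+\frac23\sum_m\gamma_m3^{-m}=\frac12+20\eps$ under
$\IP_1$.

\emph{The model for (b).} On slab $i$, set $\cG:=V^i$ and $\cG_\ell:=V^i_\ell$.
Under both laws, $Z=m$ has probability $2\cdot3^{-m}$, so the $|V^i|$ are
independent and uniform on $(0,1]$. By Daniels' theorem \cite{Daniels}, the
empirical distribution function $\widehat F$ of such a sample satisfies
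$\sup_{t>0}\widehat F(t)/t\le D$ with probability $1-1/D$. The model thus belongs
to $\fF_0$ with probability at least $0.95$. Its failure probability is the
average of the $I$ variables $\one_{\{V^i<0\}}$. Their mean is $\frac12$ under
$\IP_0$ and $\frac12+30\eps$ under $\IP_1$.

\emph{The model for (c).} Under either law, $V$ has a density with values in
$[\frac14,\frac34]$ on $[-1,1]$. Let $\cG(y)$ be its quantile of order
$(1+y_1)/2$, and let $\cG_\ell:=\cG\,\one_{\{|\cG|>3^{-m(\ell)}\}}$. The slope of
$\cG$ in $y_1$ lies in $[\frac23,2]$. We obtain two deterministic models in
$\fF_1$, with failure probabilities $\frac12$ and $\frac12+30\eps$. The values
$\{\cG_\ell(y^{(i)})\}_{i,\ell}$ available to a refinement estimator have the
same joint law as $\{V^i_\ell\}_{i,\ell}$.

\emph{Conclusion of (a)--(c).} In each case the stopped estimator can be
simulated by one $k$-round strategy of cost at most $20W$, the same under both
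laws. In (b) and (c) this strategy uses the reading rule for $\beta=0$. By
Chebyshev's inequality, the failure probability differs from its mean by $5\eps$
or more with probability at most $0.01$. Hence the output exceeds
$\frac12+10\eps$ with probability at most $0.15$ under $\IP_0$, and at least
$0.85$ under $\IP_1$. Let $\mathrm{KL}$ be the Kullback--Leibler divergence of
the law of the strategy's history under $\IP_0$ from its law under $\IP_1$.
Pinsker's inequality gives $\mathrm{KL}\ge2(0.7)^2>\frac12$.

On the other hand, the strategy exposes a bounded number of digits, one at a
time. By the chain rule, each newly exposed digit in position $m$ contributes
$-\frac13\log(1-\gamma_m^2)\le\gamma_m^2$ to the divergence.
Lemma~\ref{lem:info} yields
\[
\tfrac12<\mathrm{KL}\le\IE_0\Big(\sum_i\sum_{m=1}^{a_i}\gamma_m^2\Big)
\lesssim\eta^2\,\IE_0\Big(\sum_{i:\,a_i\ge1}3^{ea_i}\Big)\lesssim\eta^2W.
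\]
Thus $W\gtrsim\eps^{-2}\Sigma^2\asymp\Psi(\eps,e)$, by \eqref{eq:sum} with
$b=\frac13$.

\emph{Proof of (d).} Use the model for (a) with a single slab, under $\IP_0$. It
depends only on $y_1$, so it belongs to $\fF_\beta$ also when $d=s$. Let $m\ge1$
be the largest integer with $3^{-m}\ge10\eps$. Lemma~\ref{lem:info} gives
$\IP_0(a_1\ge m)\le CW\eps^e$. Given a history with $a_1<m$, the failure
probability is uniform on an interval of length $3^{-a_1}\ge30\eps$. The error is
then below $5\eps$ with conditional probability at most $\frac13$. Hence
$0.91\le\frac13+CW\eps^e$, which proves (d).
\end{proof}

\section{Optimal Work and Number of Rounds}
\label{sec:rounds}

\subsection{The Trade-off between Rounds and Work}

\begin{theorem}
\label{thm:main}
Let $\beta=0$, or let $\beta\ge1$ and $d<s$. Then, uniformly in $k\in\IN$ and
$\eps\in(0,1/180]$,
\[
\Wk_k(\eps,\fF_\beta)\asymp\Psi(\eps,e_{k,\beta})
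\qquad\text{and}\qquad
\Wk_k^{\rm ref}(\eps,\fF_1)\asymp\Psi(\eps,e_{k,0}).
\]
For $d=s$, the first relation still holds for every fixed $k$ with
$e_{k,\beta}>2$.
\end{theorem}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}, using
$\fF_1\subseteq\fF_0$ for the second relation.
\end{proof}

By \eqref{eq:exp}, we have $e_{k,1}<e_{k,0}$ for all $k\ge2$. For each such $k$
with $e_{k,0}>2$, the moving particles of Algorithm~\ref{alg} therefore beat
every $k$-round refinement estimator on $\fF_1$ by a power of $\eps$. Both
exponents tend to $\theta$ as $k\to\infty$, which is consistent with the equal
rates found in \cite{AP} and \cite{EHM}.

\begin{corollary}
\label{cor}
Let $\beta=0$, or let $\beta\ge1$ and $d<s$. Then
$\inf_k\Wk_k(\eps,\fF_\beta)\asymp\Psi(\eps,\theta)$. As $\eps\to0$, this order
is attained with the following numbers of rounds.
\begin{enumerate}
\item[(a)] If $\theta<2$, a fixed number $k$ suffices if and only if
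$\iota+\sigma_k<2$.
\item[(b)] If $\theta\ge2$ and $\beta\in\{0,1\}$, then $k=k(\eps)$ suffices if
and only if $k\ge\log_\lambda\log(1/\eps)-O(1)$.
\item[(c)] If $\theta\ge2$ and $\beta>1$, a fixed number $k$ suffices if and only
if $\lambda^k\ge\theta\beta/(\beta-1)$.
\item[(d)] If $\beta\ge2$, two rounds suffice for every $\theta>1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The function $\Psi$ is continuous and increasing in $e$, and $e_{k,\beta}$
decreases to $\theta$. This gives the first claim. Part (a) holds because, for
fixed $e$, we have $\Psi(\eps,e)\lesssim\eps^{-2}$ exactly when $e<2$.

If $\theta\ge2$, at least half of $\int_\eps^1t^{-\theta/2}\,\mathrm{d}t$ comes
from $t\le\sqrt\eps$. Therefore, for $e\ge\theta$,
\[
\tfrac14\,\eps^{-(e-\theta)/2}\le\frac{\Psi(\eps,e)}{\Psi(\eps,\theta)}
\le\eps^{-(e-\theta)}.
\]
The ratio is thus bounded exactly when $(e-\theta)\log(1/\eps)$ is bounded. For
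$\beta\in\{0,1\}$ we have
$e_{k,\beta}-\theta=(\lambda-1)/(\lambda^k-1)\asymp\lambda^{-k}$, which gives
(b). For $\beta>1$, the condition $\sigma_k\le\theta$ is equivalent to
$\lambda^{-k}\le(1-1/\beta)/\theta$, which gives (c).

Finally, $\sigma_2=\lambda^2/(\lambda+1)$ increases with $\lambda$. For
$\beta\ge2$ we get
$\sigma_2\le(\theta+\frac12)^2/(\theta+\frac32)\le\theta$, which gives (d).
\end{proof}

The condition in (a) is an upper bound on $\theta$, shown in Table~\ref{tab}. For
two rounds it reads $\theta^2<\theta+1$ on $\fF_0$ and $\theta^2<3$ on $\fF_1$.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
 & $k=1$ & $k=2$ & $k=3$ & $k=4$\\ \hline
$\fF_0$, and refinement estimators on $\fF_1$ & $1$ & $(1+\sqrt5)/2$ & $1.839$ & $1.928$\\
$\fF_1$ & $1$ & $\sqrt3$ & $1.920$ & $1.974$\\
$\fF_2$ & $3/2$ & $2$ & $2$ & $2$
\end{tabular}
\caption{For $\theta=r/q>1$ and $d<s$, work of order $\eps^{-2}$ is attainable in
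$k$ rounds exactly when $\theta$ is below the given value. Decimals are rounded.}
\label{tab}
\end{table}

\subsection{Examples}
We evaluate the bounds for the rates used in the experiments of \cite{AP}.

\subsubsection{$q>\frac12r$}
The PDE example of \cite{AP} has $\theta=6/5$, and the first synthetic example
has $\theta=3/2$. Both ratios are below the golden ratio. Two rounds thus give
work $\eps^{-2}$ under Assumption~\ref{as:basic} alone, against $\eps^{-11/5}$
and $\eps^{-5/2}$ for MLMC. The effect of motion appears for slightly larger
ratios. At $\theta=5/3$, two rounds of moving particles give work $\eps^{-2}$ on
$\fF_1$, whereas every two-round refinement estimator needs work of order
$\eps^{-49/24}$.

\subsubsection{$q=\frac12r$}
Two rounds cost $\eps^{-7/3}$ on $\fF_0$, $\eps^{-9/4}$ on $\fF_1$ and
$\eps^{-2}\log^2(1/\eps)$ on $\fF_2$. The bound in \cite{AP} is
$\eps^{-2}\log^4(1/\eps)$, with of the order of $\log(1/\eps)$ rounds.

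\subsubsection{$q<\frac12r$}
For $\theta=5/2$, two rounds cost $\eps^{-39/14}$ on $\fF_0$, $\eps^{-49/18}$ on
$\fF_1$ and $\eps^{-5/2}$ on $\fF_2$. The last is the order of a single solve to
accuracy $\eps$, while the bound in \cite{AP} is $\eps^{-5/2}\log(1/\eps)$. The
synthetic QoI of \cite{AP} is a quadratic whose gradient does not vanish on its
limit surface. By Proposition~\ref{prop:reg}, the upper bounds for $\fF_2$ apply
to it.

\section{Conclusions}
\label{sec:concl}
The level-by-level approach to the limit surface can be shortened from
$\log(1/\eps)$ rounds to $O(\log\log(1/\eps))$ with no loss in the order of the
work. For a twice continuously differentiable QoI with a regular limit surface,
two rounds are enough. Limiting the number of rounds also reveals a provable
advantage of moving the particles over refining independent samples.

These are worst-case results. We have not optimised the constants, which depend
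on $d$ when $\beta>1$, and we have not tested the method numerically. When the
QoI is regular in all parameters ($d=s$) and $e_{k,\beta}\le2$, our upper bound
holds, but we do not claim that it is optimal. A natural next step is to allow
solvers whose errors are bounded only in moments, as in \cite{HST}.

\appendix
\section{Number of Samples per Level}
\label{apdx}
We complete the proof of Theorem~\ref{thm:upper} with the standard allocation of
\cite{Giles,CGST}, keeping the constants uniform in
$e:=e_{k,\beta}\in[\theta,\theta+1]$. By Proposition~\ref{prop:level}, there is a
constant $C_3$ such that $Y_\ell$ has variance at most $C_3h_\ell^2$ and expected
work at most $C_3h_\ell^{-e}$. Let $L$ be the smallest level with
$C_1Dh_L\le\eps/2$, so that $L\ge1$ and $h_L\asymp\eps$. We choose
\[
\Sigma_L:=\sum_{\ell=0}^Lh_\ell^{1-e/2},\qquad
R_\ell:=\big\lceil2C_3\,\eps^{-2}\,\Sigma_L\,h_\ell^{1+e/2}\big\rceil .
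\]
By Lemma~\ref{lem:sur}, the bias of \eqref{eq:est} is at most $\eps/2$. Its
variance is at most $\sum_\ell C_3h_\ell^2/R_\ell\le\eps^2/2$. The root mean
square error is therefore at most $\eps$.

The expected work is at most
\[
C_3\sum_{\ell=0}^LR_\ell h_\ell^{-e}
\le2C_3^2\,\eps^{-2}\Sigma_L^2+C_3\sum_{\ell=0}^Lh_\ell^{-e}.
\]
Since $e\ge\theta$, the last sum is
$\lesssim h_L^{-e}\asymp\eps^{-2}h_L^{2-e}\le\eps^{-2}\Sigma_L^2$. By
\eqref{eq:sum} with $b=\alpha^q$, the total is $\lesssim\Psi(\eps,e)$.

\end{document}
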